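# GÂTEAUX SMOOTHNESS AND BAIRE CATEGORY IN THE EPI-DISTANCE TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma(X)$ be the space of proper, lower semicontinuous, convex functions on a Banach space $X$, with the epi-distance topology. We ask whether the existence of one equivalent Gâteaux smooth norm forces most members of $\Gamma(X)$, and most equivalent norms, to be Gâteaux smooth. If $X$ has an equivalent locally uniformly rotund norm, the answer is yes, and each of these three properties is equivalent to weak\* fragmentability of the dual ball. Hence a space with a locally uniformly rotund norm and a Gâteaux smooth norm has an equivalent norm that is both. In general the answer is no. We construct an Asplund space with a strictly convex, Gâteaux smooth norm on which the Gâteaux smooth convex functions, and the Gâteaux smooth norms, are nowhere dense.

*2020 Mathematics Subject Classification.* Primary 46B03; Secondary 46B26, 49J50, 54B20.

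*Key words and phrases.* Convex function, conjugate, epi-distance topology, Gâteaux smooth norm, fragmentability, tree.

## 1. Introduction

For a real Banach space $X$, write $\Gamma(X)$ for the proper, lower semicontinuous, convex functions on $X$, and $\Gamma^*(X^*)$ for their weak\*-lower semicontinuous counterparts on $X^*$. Beer [3] proved that conjugation,
$$f^*(y)=\sup_{x\in X}\ \langle x,y\rangle-f(x),$$
is a homeomorphism between these spaces when both carry the epi-distance topology $\tau$ of Attouch and Wets [2]. Since $\tau$ is completely metrizable, one can speak of a typical convex function, and Beer's theorem says that its conjugate is again typical.

We study whether the typical $f$ is Gâteaux differentiable at *every* point. In terms of the conjugate, this asks whether the problems "minimize $f^*-\langle x,\cdot\rangle$" have unique solutions for all $x\in X$ at once.

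The classical approach is to make the conjugate strictly convex. For norms it goes back to Asplund's averaging [1], which Fabian, Zajíček and Zizler [8] turned into a category argument. If $X^*$ has one strictly convex dual norm, then most dual norms are strictly convex, and so most norms on $X$ are Gâteaux smooth. This approach leaves two questions unanswered.

First, Talagrand [23] showed that $C[0,\omega_1]$ has a smooth norm although its dual has no strictly convex dual norm. Does one smooth norm still force the smooth norms to be residual, or at least dense? The Fréchet and $C^k$ forms of this question are discussed in [5], [7] and [11]. Density theorems for these forms include [12] for separable spaces and [22] for several nonseparable classes.

Second, which spaces have a Gâteaux smooth norm at all? Building on work of Preiss, Phelps and Namioka [18], Ribarska [20] showed that the dual ball of such a space is weak\* fragmentable. Haydon's Asplund space with no Gâteaux smooth norm [13] shows that this condition is not sufficient in general.

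We answer the Gâteaux form of the first question, and we answer the second for spaces with a locally uniformly rotund norm. For these spaces, Theorem 3.4 shows that Ribarska's condition is sufficient, and that it makes smoothness generic among both convex functions and norms. Theorem 3.9 shows that, without local uniform rotundity, a space can have a Gâteaux smooth norm while its smooth norms and smooth convex functions are nowhere dense. The same example shows that an $\ell_2$-sum of Gâteaux renormable spaces need not be Gâteaux renormable. Both theorems concern Gâteaux differentiability only.

## 2. Preliminaries

The closed unit balls of $X$ and $X^*$ are $U$ and $U^*$, and $X\times\mathbf R$ carries the maximum norm. The inverse of $f\mapsto f^*$ is written $h\mapsto h^\#$. A sequence $f_n$ is $\tau$-convergent to $f$ exactly when, for each ball $B\subset X\times\mathbf R$ and each $\varepsilon>0$, eventually $B\cap\operatorname{epi}f_n$ lies within $\varepsilon$ of $\operatorname{epi}f$ and $B\cap\operatorname{epi}f$ lies within $\varepsilon$ of $\operatorname{epi}f_n$ [3, §2]. Equivalent norms give the same topology.

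For $\delta\ge0$, let $\partial_\delta f(x)$ be the set of $y\in X^*$ such that $f(x+v)\ge f(x)+\langle v,y\rangle-\delta$ for all $v$, and put $\partial f=\partial_0f$. At a point of continuity $x$, the set $\partial f(x)$ is nonempty and weak\* compact. It is a singleton exactly when $f$ is Gâteaux differentiable at $x$.

We call $f\in\Gamma(X)$ *smooth* if it is finite and Gâteaux differentiable everywhere. A norm is *smooth* if it is Gâteaux differentiable away from $0$. The set of equivalent norms on $X$ is denoted by $\mathscr N(X)$, and "$X$ has a norm" with some property always refers to a member of $\mathscr N(X)$.

A norm is *locally uniformly rotund* (LUR) if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. A compact space is *fragmentable* if there is a metric on it, not necessarily related to its topology, for which every nonempty subset has nonempty relatively open subsets of arbitrarily small diameter.

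We use the following known results.

* **(A)** The map $f\mapsto f^*$ is a $\tau$-homeomorphism of $\Gamma(X)$ onto $\Gamma^*(X^*)$ [3, Theorem 3.5].
* **(B)** The space $\langle\Gamma(X),\tau\rangle$ is completely metrizable [4]. The space $\mathscr N(X)$ is a Baire space under uniform convergence on bounded sets, and the set of LUR norms is either empty or residual in it [8].
* **(C)** If $X$ has a smooth norm, then $U^*$ is fragmentable in the weak\* topology [20].

The next lemma is standard. It shows in particular that the topology of $\mathscr N(X)$ is the one induced by $\tau$.

**Lemma 2.1.** *The Lipschitz functions are $\tau$-dense in $\Gamma(X)$. If $f\in\Gamma(X)$ is Lipschitz, then $\tau$-convergence to $f$ is uniform convergence on bounded sets.*

*Proof.* Given $f\in\Gamma(X)$, let $h_n$ equal $f^*$ on $nU^*$ and $+\infty$ elsewhere. Then $h_n\to f^*$, so by (A) the $n$-Lipschitz functions $h_n^\#$ converge to $f$.

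Uniform convergence on bounded sets clearly implies $\tau$-convergence. Conversely, let $f$ be $L$-Lipschitz and put $r=\varepsilon/(L+1)$. If $f_n(x)<f(x)-\varepsilon$, then $(x,f(x)-\varepsilon)$ is a point of $\operatorname{epi}f_n$ at distance at least $r$ from $\operatorname{epi}f$. If $f_n(x)>f(x)+\varepsilon$, then the ball of radius $r$ about $(x,f(x)+\varepsilon)$ lies in $\operatorname{epi}f$ and its center is outside $\operatorname{epi}f_n$. By separation, this ball contains a point at distance at least $r/2$ from $\operatorname{epi}f_n$. For $x$ in a bounded set, $\tau$-convergence eventually excludes both possibilities. □

We also need a quantitative form of the passage from local to global affine minorants in [3, Lemma 3.3].

**Lemma 2.2.** *Let $f$ be a continuous convex function on $X$, and let $\kappa,\delta,r>0$. Suppose that*
$$f(x+v)-f(x)\ge\langle v,y\rangle-\kappa\|v\|-\delta\qquad(v\in rU).$$
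*Then some $y'\in\partial_\delta f(x)$ satisfies $\|y'-y\|\le\kappa+\delta/r$.*

*Proof.* The convex function $v\mapsto f(x+v)-f(x)-\langle v,y\rangle+\kappa\|v\|$ vanishes at $0$ and is at least $-\delta$ on $rU$. It is therefore at least $-\delta-(\delta/r)\|v\|$ everywhere, so
$$f(x+v)-f(x)-\langle v,y\rangle+\delta\ge-(\kappa+\delta/r)\|v\|\qquad(v\in X).$$
By separation, a continuous affine function $\langle\cdot,z\rangle+\alpha$ lies between the two sides. Necessarily $\|z\|\le\kappa+\delta/r$ and $\alpha\ge0$. Take $y'=y+z$. □

## 3. Results

Throughout, $\mathscr K$ stands for either $\Gamma(X)$ or $\mathscr N(X)$.

The positive theorem rests on three lemmas. Instead of adding one strictly convex term to $f^*$, we add different terms for different small regions of $X$ and glue the results together. The first lemma supplies the regions, the second does the gluing, and the third tells us which terms to add.

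Call a family $(Z_i)$ of nonempty subsets of $X$ *separated* if there are $M\ge1$ and seminorms $b_i\le M\|\cdot\|$ such that, whenever $x\in Z_i$,
$$M^{-1}\le\|x\|\le M\qquad\text{and}\qquad b_i(x)\ge b_j(x)+1\quad(j\ne i).$$
The first lemma is a form of the slice decompositions of LUR renorming theory [16], [17].

**Lemma 3.1.** *Suppose that the norm of $X$ is LUR, and let $\varepsilon>0$. There are countably many separated families whose members have diameter at most $\varepsilon$ and together cover $X\setminus\{0\}$.*

*Proof.* Let $d$ be the pseudometric $d(x,z)=\min\{\|x-z\|,\|x+z\|\}$, and well-order $X$ as $(z_\alpha)$. For a positive integer $m$ and a sign $\sigma$, put
$$D_\alpha=\{x:\ \|x-\sigma z_\alpha\|\le\varepsilon/2-1/m,\ \ d(x,z_\beta)\ge\varepsilon/2\text{ for all }\beta<\alpha\}.$$
For fixed $m$ and $\sigma$, distinct sets $D_\alpha$ are at $d$-distance at least $1/m$. As $m$ and $\sigma$ vary these sets cover $X$: given $x$, use the first $\alpha$ with $d(x,z_\alpha)<\varepsilon/2$.

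Fix $m$, $\sigma$, and rationals $0<a<c<R$. Call $(x,y)$ an *$\alpha$-pair* if $x\in D_\alpha\cap RU$, $y\in U^*$, $\langle x,y\rangle\ge c$, and the slice $\{z\in RU:\langle z,y\rangle>a\}$ has diameter less than $1/m$. Discard the indices that have no pairs. Let $Z_\alpha$ be the set of first coordinates of $\alpha$-pairs, and let
$$b_\alpha=(c-a)^{-1}\sup|\langle\cdot,y\rangle|,$$
the supremum being taken over their second coordinates.

Let $x\in Z_\alpha$ and $\beta\ne\alpha$. The slice of a $\beta$-pair meets $D_\beta$, so it contains neither $x$ nor $-x$. Hence $b_\beta(x)\le a/(c-a)$, while $b_\alpha(x)\ge c/(c-a)$. Also $c\le\|x\|\le R$. Thus $(Z_\alpha)$ is separated.

Finally, let $0\ne x\in D_\alpha$, and choose $y\in U^*$ with $\langle x,y\rangle=\|x\|$. By local uniform rotundity, $(x,y)$ is an $\alpha$-pair whenever $a<c<\|x\|<R$ and $R-a$ is small enough. □

**Lemma 3.2.** *Let $(Z_i)$ be a separated family, and let $q_i$ be dual norms on $X^*$ that are uniformly bounded on $U^*$. Given $\varepsilon>0$, let $E$ be the set of $f\in\mathscr K$ such that, for some $i$ and some $x\in Z_i$, the oscillation of $q_i$ on $\partial f(x)$ exceeds $\varepsilon$. Then $E$ is nowhere dense in $\mathscr K$.*

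*Proof.* Enlarge $M$ so that $q_i\le M\|\cdot\|$ for all $i$. Let $O\subset\mathscr K$ be nonempty and open, and take an $L$-Lipschitz $f\in O$. For $\eta>0$, define $f_i$ as follows.

* If $\mathscr K=\Gamma(X)$, let $f_i=(f^*+\eta q_i^2)^\#$.
* If $\mathscr K=\mathscr N(X)$ and $\nu$ is the dual norm of $f$, let $f_i$ be the norm whose dual norm is $\nu_i=(\nu^2+\eta q_i^2)^{1/2}$.

In both cases $f_i$ is $L$-Lipschitz. As $\eta\to0$, we have $f_i\to f$ uniformly on bounded sets and uniformly in $i$.

Choose $\theta>0$ with $M^2\theta<\varepsilon/8$. Then choose $\eta$ so that $|f_i-f|\le\theta/4$ on $(M+1)U$ for all $i$. Put
$$g=\sup_i\,(f_i+\theta b_i).$$
This is a Lipschitz member of $\mathscr K$, and it lies in $O$ if $\theta$ and $\eta$ are small enough. Let $r=1/(4M)$. For $x\in Z_i$ and $j\ne i$, we have $b_i\ge b_j+\frac12$ on $x+rU$. Consequently,
$$g=f_i+\theta b_i\quad\text{on }x+rU.\tag{1}$$

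We claim that for small $\delta>0$, independently of $i$ and of $x\in Z_i$, the oscillation of $q_i$ on $\partial_\delta f_i(x)$ is at most $\varepsilon/2$. Take $y_0,y_1$ in this set. For a convex function $F$, put
$$\Delta F=\tfrac12F(y_0)+\tfrac12F(y_1)-F\big(\tfrac12(y_0+y_1)\big).$$
Then $\Delta q_i^2\ge\frac14(q_i(y_0)-q_i(y_1))^2$.

In the first case, $y_0$ and $y_1$ minimize $f_i^*-\langle x,\cdot\rangle$ to within $\delta$, so $\eta\Delta q_i^2\le\Delta f_i^*\le\delta$. In the second case, $\nu_i\le1$ at both points and $\nu_i\ge1-\delta/f_i(x)$ at their midpoint, so $\eta\Delta q_i^2\le\Delta\nu_i^2\le2\delta/f_i(x)$. Here $f_i(x)$ is bounded away from zero because $\|x\|\ge1/M$. This proves the claim.

Fix such a $\delta$ with $M\delta/r<\varepsilon/8$. By Lemma 2.1, all $h$ in some neighborhood of $g$ satisfy $|h-g|\le\delta/2$ on $(M+1)U$. If $x\in Z_i$ and $y\in\partial h(x)$, then (1) gives
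$$f_i(x+v)-f_i(x)\ge\langle v,y\rangle-\theta M\|v\|-\delta\qquad(v\in rU).$$
By Lemma 2.2, some $y'\in\partial_\delta f_i(x)$ satisfies $|q_i(y)-q_i(y')|<\varepsilon/4$. The oscillation of $q_i$ on $\partial h(x)$ is therefore at most $\varepsilon$, and this neighborhood misses $E$. □

The third lemma uses selection by transfinite slicing, as in [10].

**Lemma 3.3.** *Let $K$ be a fragmentable compact Hausdorff space. To each nonempty closed $\Psi\subset K$ one can assign closed subsets $P_1(\Psi),P_2(\Psi),\dots$ and a point $\omega(\Psi)\in\Psi$ with the following property. For each nonempty closed $\Phi\subset K$ and each open $V\ni\omega(\Phi)$, there are $k$ and an open $W\supset\Phi$ such that*
$$\omega(\Phi)\in P_k(\Psi)\subset V\qquad\text{whenever }\Psi\text{ is closed and }\Phi\subset\Psi\subset W.$$

*Proof.* For each $k$, repeatedly remove nonempty relatively open sets of diameter at most $1/k$ in the fragmenting metric, taking intersections at limit ordinals. This gives a decreasing transfinite sequence of closed sets $K^k_\alpha$ that starts at $K$ and ends at $\varnothing$. Each difference $K^k_\alpha\setminus K^k_{\alpha+1}$ has diameter at most $1/k$.

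Put $P_0(\Psi)=\Psi$. By compactness, there is a largest $\alpha$ for which $P_{k-1}(\Psi)$ meets $K^k_\alpha$. Let $P_k(\Psi)$ be the intersection of these two sets. The sets $P_k(\Psi)$ are nonempty, compact and decreasing, and their diameters tend to zero. Their intersection is a single point, which we call $\omega(\Psi)$.

Let $\alpha_1,\alpha_2,\dots$ be the ordinals used for $\Phi$. Put $F_0=K$ and $F_j=F_{j-1}\cap K^j_{\alpha_j}$. By compactness, $\Phi\cap F_k\subset V$ for some $k$. The closed set
$$(F_k\setminus V)\ \cup\ \bigcup_{j=1}^k\big(F_{j-1}\cap K^j_{\alpha_j+1}\big)$$
misses $\Phi$. Let $W$ be its complement. If $\Phi\subset\Psi\subset W$, induction gives $P_j(\Psi)=\Psi\cap F_j$ for $j\le k$, and the assertion follows. □

**Theorem 3.4.** *Let $X$ be a Banach space with an equivalent LUR norm. The following are equivalent.*

(a) *$X$ has an equivalent Gâteaux smooth norm.*

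(b) *$U^*$ is fragmentable in the weak\* topology.*

(c) *The Gâteaux smooth norms are residual in $\mathscr N(X)$.*

(d) *The finite, everywhere Gâteaux differentiable functions are residual in $\langle\Gamma(X),\tau\rangle$.*

(e) *For all $h$ in a residual subset of $\langle\Gamma^*(X^*),\tau\rangle$, each function $h-\langle x,\cdot\rangle$ with $x\in X$ has exactly one minimizer.*

*Proof.* The minimizers of $f^*-\langle x,\cdot\rangle$ form the set $\partial f(x)$, so (d) and (e) are equivalent by (A). By (B), (c) implies (a), and by (C), (a) implies (b).

If (d) holds, take a smooth $f$ within $1/10$ of the norm on $2U$. The set $\{x:f(x)+f(-x)\le2\}$ is a bounded symmetric convex body with a unique supporting hyperplane at each boundary point. Its Minkowski functional gives (a).

It remains to deduce (c) and (d) from (b). We may assume that $X\ne\{0\}$ and that its norm is LUR. Apply Lemma 3.3 to each ball $LU^*$, $L=1,2,\dots$.

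For each $n$, Lemma 2.1 and a maximality argument give a disjoint family $\mathscr G_n$ of open subsets of $\mathscr K$, with dense union, and Lipschitz functions $f_G$ such that
$$|f-f_G|\le1/n\ \text{ on }nU\qquad(f\in G\in\mathscr G_n).$$
Let $\mathfrak Z_n$ be the countable collection of separated families given by Lemma 3.1 for $\varepsilon=1/n$. In each member $Z$ of these families, choose a point $z$. For $G\in\mathscr G_n$ and a positive integer $L$, define the weak\* compact set
$$\Psi(G,Z,L)=\Big\{y\in LU^*:\ f_G(z+v)-f_G(z)\ge\langle v,y\rangle-\frac{2L+2}{n}\ \text{ for all }v\in U\Big\}.$$
For positive integers $k$ and $m$, let $q_{G,Z,L,k,m}$ be the dual norm with unit ball
$$\overline{\operatorname{conv}}^{\,w^*}\big(\pm P_k(\Psi(G,Z,L))\big)+m^{-1}U^*.$$
If $\Psi(G,Z,L)$ is empty, use the original dual norm. In either case $q_{G,Z,L,k,m}\le m\|\cdot\|$.

Fix $n,L,k,m$, a family $\mathscr Z\in\mathfrak Z_n$, and a rational $\varepsilon>0$. For each $G\in\mathscr G_n$, Lemma 3.2 applied to $\mathscr Z$ and these norms gives a nowhere dense set $E_G$. Since the sets $G$ are open and disjoint, $\bigcup_G(E_G\cap G)$ is nowhere dense as well. There are only countably many choices of the parameters just fixed. Hence every $f$ in some residual subset of $\mathscr K$ has the following two properties.

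(i) For each $n$, $f$ belongs to some $G_n\in\mathscr G_n$.

(ii) The norm $q_{G_n,Z,L,k,m}$ is constant on $\partial f(x)$ whenever $x\in Z\in\mathscr Z\in\mathfrak Z_n$, for all $n,L,k,m$.

Fix such an $f$ and a point $x\ne0$. By (i), $f$ is bounded on bounded sets, so it is $L$-Lipschitz on $x+2U$ for some integer $L$. Put $\Phi=\partial f(x)$. For each $n$, choose a member $Z_n$ of a family in $\mathfrak Z_n$ with $x\in Z_n$. Let $z_n$ be its chosen point, and put $\Psi_n=\Psi(G_n,Z_n,L)$. For $n\ge\|x\|+2$ and $v\in U$,
$$\big|\,[f_{G_n}(z_n+v)-f_{G_n}(z_n)]-[f(x+v)-f(x)]\,\big|\le\frac{2L+2}{n}.$$
Thus $\Phi\subset\Psi_n$ for large $n$. The same estimate shows that if $y_j\in\Psi_{n_j}$ and $n_j\to\infty$, then every weak\* cluster point of $(y_j)$ lies in $\Phi$. By compactness, each weak\* open set containing $\Phi$ contains $\Psi_n$ for large $n$.

Let $y_0=\omega(\Phi)$, and suppose that $\Phi$ contains another point $y_1$. By (ii), some norm is constant on the segment $[y_0,y_1]$, so $y_0$ and $y_1$ are linearly independent. Choose $v\in X$ with $\langle v,y_0\rangle=0$ and $\langle v,y_1\rangle=1$. By Lemma 3.3, there are $k$ and $n$ such that
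$$y_0\in P_k(\Psi_n)\subset\{y:|\langle v,y\rangle|<\tfrac12\}.$$
For $m>2\|v\|$, the norm $q=q_{G_n,Z_n,L,k,m}$ then satisfies $q(y_0)\le1<q(y_1)$. This contradicts (ii).

Thus $f$ is Gâteaux differentiable away from $0$. For $\mathscr K=\mathscr N(X)$, this is (c). Translating the variable by a nonzero vector is a homeomorphism of $\Gamma(X)$. Intersecting our residual set with its image under such a translation takes care of the origin and gives (d). □

**Corollary 3.5.**

(a) *Suppose that $X$ has an LUR norm, and also has a Gâteaux smooth norm or a Lipschitz, Gâteaux differentiable bump function. Then the norms that are both LUR and Gâteaux smooth are residual in $\mathscr N(X)$.*

(b) *If $K$ is a Valdivia compact space, in particular a Corson compact space, then $C(K)$ has a Gâteaux smooth norm if and only if $K$ is fragmentable.*

*Proof.* A bump function as in (a) makes $U^*$ fragmentable [9]. So (a) follows from Theorem 3.4 and (B).

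In (b), the space $C(K)$ has an LUR norm [7, Chapter VII]. Its dual ball contains a copy of $K$, and is fragmentable whenever $K$ is [19]. Apply Theorem 3.4. □

We turn to the counterexample. It is built on a labelled version of the tree of injective sequences used by Haydon [15].

Let $T$ consist of all sequences $t=(k_\xi,C_\xi)_{\xi<\alpha}$ such that

* the length $|t|=\alpha$ is a countable ordinal;
* the $k_\xi$ are distinct positive integers, and infinitely many positive integers remain unused;
* each $C_\xi$ is a clopen subset of the ordinal interval $[0,\xi]$.

Order $T$ by end extension, and denote the empty sequence by $o$. The set $\{o\}$ and the intervals $(s,t]$ form a base for a locally compact, scattered Hausdorff topology. Each $[o,t]$ is countable, compact and open, and $C_0(T)^*=\ell_1(T)$.

Write $T_s=\{t:t\ge s\}$. Let $S_k$ be the set of nodes of successor length whose last integer is $k$. For fixed $k$, the sets $T_s$ with $s\in S_k$ are open and pairwise disjoint.

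To each $t\in T$ we attach a function $a_t:T\to\{0,1\}$ that vanishes off $[o,t)$. Given $s<t$, let $\xi$ be the position in $[|s|,|t|)$ at which $k_\xi$ is least, and put
$$a_t(s)=1\iff|s|\in C_\xi.$$
By appending a small integer to $t$, we can thus change $a_t$ on a part of the branch that has already been chosen. This is the key feature of the construction.

Define $l_s\in\{0,1\}^T$ by $l_s(t)=a_t(s)$, and let $\Lambda$ be the closure of $\{l_s:s\in T\}$.

**Lemma 3.6.** *Each $a_t$ is continuous on $[o,t)$, and each set $\{l\in\Lambda:l(t)=1\}$ is countable.*

*Proof.* Let $s<t$ have limit length, and let $\xi$ be the position that defines $a_t(s)$. Only finitely many positions of $t$ carry an integer smaller than $k_\xi$. So the same $\xi$ defines $a_t(s')$ for all $s'\le s$ near $s$. Continuity follows because $C_\xi$ is clopen.

If $l\in\Lambda$ and $l(t)=1$, then $l$ is the limit of $l_s$ along an ultrafilter on $[o,t)$. This ultrafilter converges to some $r\in[o,t]$. If it is principal, then $l=l_r$. Otherwise $r$ has limit length, and the ultrafilter contains $(s,r)$ for all $s<r$. In that case $l(t')=a_{t'}(r)$ for $t'>r$ by continuity, and $l(t')=0$ when $t'\not\ge r$. Hence $l$ is determined by $r$ and $l(r)$, which leaves countably many possibilities. □

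Enumerate $T$ as $(t^\gamma)_{\gamma<\kappa}$. For $t=t^\gamma$, define $e_t\in C(\Lambda\times[0,\kappa])$ by
$$e_t(l,\beta)=\begin{cases}l(t)&\text{if }\beta\le\gamma,\\0&\text{if }\beta>\gamma.\end{cases}$$
Let $X_1$ be the closed linear span of the $e_t$, and let $X_2=C_0(T)$. From now on,
$$X=X_1\oplus X_2,$$
with the maximum norm. Define $Q:X\to\ell_\infty(T)$ and a seminorm $p$ on $X$ by
$$Q(x_1+x_2)(s)=x_1(l_s,0)+x_2(s),\qquad p(x)=\|Qx\|_\infty.$$
Then $Qe_t=a_t$, and $Qx=x$ for $x\in X_2$. Also $p\le2\|\cdot\|$.

The renormings in the next proof follow methods of Talagrand [23] and Haydon [14], [15].

**Lemma 3.7.** *The space $X$ is an Asplund space, and it has a norm that is both strictly convex and Gâteaux smooth.*

*Proof.* *The first summand.* Let $J=\{(l,\gamma):l\in\Lambda,\ \gamma<\kappa,\ l(t^\gamma)=1\}$. By Lemma 3.6, for each $\gamma$ we can number the points $l$ with $(l,\gamma)\in J$ by distinct positive integers. If $j=(l,\gamma)\in J$ and $l$ has number $n$, put
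$$h_j(x)=2^{-n}\big(x(l,\gamma)-x(l,\gamma+1)\big).$$
Then $\|h_j\|\le1$. Checking on the vectors $e_t$ shows that, for every $x\in X_1$:

* $(h_j(x))\in c_0(J)$;
* $x(l,\kappa)=0$ for all $l$;
* $x(l,\gamma)=x(l,\gamma+1)$ whenever $\gamma<\kappa$ and $(l,\gamma)\notin J$.

Given $x\ne0$, choose $l$ such that $|x(l,\cdot)|$ attains the value $\|x\|$, and take the largest $\gamma$ at which it does so. Then $j=(l,\gamma)$ lies in $J$, and
$$|x(j)|=\|x\|,\qquad h_j(x)\ne0.\tag{2}$$

For $m\ge2$, take a convex $C^\infty$ function $\vartheta_m:\mathbf R\to[0,\infty)$ that vanishes on $(-\infty,1-\frac12 4^{-m}]$ and has $\vartheta_m(1)=2$. Put
$$F(x)=\sum\vartheta_m\big(\pm(1-4^{-m})x(j)\pm2^{-m}h_j(x)\big),$$
summing over $m\ge2$, over $j\in J$, and over all four choices of signs. This function is even, convex and lower semicontinuous, and it vanishes when $\|x\|\le\frac12$. By (2), $F(x)\ge2$ when $\|x\|\ge1$.

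The sum is locally finite on the open unit ball. Indeed, near a given point of that ball all terms with large $m$ vanish. For each remaining $m$, a nonzero term requires $|h_j(x)|>2^{-m-1}$, and locally this allows only finitely many $j$. By the implicit function theorem, the Minkowski functional $N_1$ of $\{F\le1\}$ is an equivalent norm on $X_1$ of class $C^\infty$ away from $0$.

*The second summand.* On $\ell_1(T)$, write $|y|(A)=\sum_{t\in A}|y(t)|$, and put
$$\nu(y)^2=\|y\|_1^2+\sum_k2^{-k}\sum_{s\in S_k}|y|(T_s)^2.$$
For open $A$, the seminorm $y\mapsto|y|(A)$ is weak\* lower semicontinuous. So $\nu$ is the dual of an equivalent norm $N_2$ on $X_2$.

Suppose that $\nu$ takes the same value at $y$, at $y'$, and at their midpoint. Then so does each seminorm in its definition. Hence $y(t)y'(t)\ge0$ for all $t$, and $|y|(T_s)=|y'|(T_s)$ for $s=o$ and for all $s$ of successor length. Taking countable decreasing intersections extends this equality to nodes of limit length. Subtracting the masses of the cones over the immediate successors of $s$ gives $|y(s)|=|y'(s)|$. Thus $y=y'$. So $\nu$ is strictly convex, and $N_2$ is smooth.

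*The sum.* The norm $(N_1^2+N_2^2)^{1/2}$ on $X$ is smooth. By (2), the map $x\mapsto(h_j(x))$ is injective on $X_1$. On $X_2$, the coordinates $x(o)$ and $2^{-k}x(s)$, for $s\in S_k$, define a bounded injection into $c_0(T)$. Thus $X$ maps injectively and boundedly into some $c_0(I)$, and $c_0(I)$ has a strictly convex smooth norm [6]. Adding the pullback of that norm gives a strictly convex smooth norm on $X$.

Finally, $X_1$ is Asplund because it has a Fréchet smooth norm, and $X_2$ is Asplund because $T$ is scattered [7]. Hence $X$ is Asplund. □

The next lemma shows that a point of nondifferentiability survives even very rough approximation of $p$. The halving step in its proof is modelled on the proof of Simons' inequality [21].

**Lemma 3.8.** *Let $g\in\Gamma(X)$ be finite and continuous at every point of $U$. Suppose that, for some $M>0$,*
$$\langle v,y\rangle\le Mp(v)+\tfrac1{20}\|v\|\qquad(v\in X,\ x\in U,\ y\in\partial g(x)),\tag{3}$$
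*and that $g\ge g(0)+1$ on the unit sphere of $X_2$. Then $g$ fails to be Gâteaux differentiable at some point of that sphere.*

*Proof.* Put $L=2M+1$. By (3), all subgradients at points of $U$ have norm at most $L$, and $g$ is $L$-Lipschitz on $U$.

We begin with an observation about such a subgradient $y$. Given $u\in T$ and $\varepsilon>0$, all but finitely many immediate successors $s$ of $u$ satisfy
$$|y|(T_s)\le\varepsilon\qquad\text{and}\qquad|\langle e_t-a_t1_{[o,u]},y\rangle|\le\tfrac1{10}\quad\text{for all }t\ge s.\tag{4}$$
Here $|y|$ refers to the restriction of $y$ to $X_2$, and $a_t1_{[o,u]}\in X_2$ by Lemma 3.6. The first condition holds for all but finitely many $s$ because the cones $T_s$ are disjoint.

Suppose that the second condition fails for $m$ distinct successors. We obtain vectors $v_1,\dots,v_m$ of the form $\pm(e_t-a_t1_{[o,u]})$ with $\langle v_i,y\rangle>1/10$. They have norm at most one, and the functions $Qv_i$ are bounded by one and have disjoint supports. Applying (3) to their sum gives $m/10\le M+m/20$, so $m\le20M$. This proves the observation.

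A *position* is a pair $\pi=(t,N)$, where $t\in T$ and $N\ge0$ is an integer. Let $F(\pi)$ be the set of $u\ge t$ whose integers beyond those of $t$ all exceed $N$. Say that $(t',N')$ *follows* $\pi$ if $t'\in F(\pi)$ and $N'\ge N$. This relation is transitive.

For a continuous function $\psi:[0,\omega_1)\to[0,1]$ and $u\in T$, define $\psi^u\in X_2$ by $\psi^u(s)=\psi(|s|)$ for $s\le u$, and $\psi^u(s)=0$ otherwise. Let $R(t)$ be the convex set of such functions $\psi$ that equal $1$ on $[|t|,\omega_1)$. Put
$$B(\pi,\psi)=\sup\{g(\psi^u):u\in F(\pi)\}.$$
For $h>0$ and $\psi\le1-h$, put
$$A(\pi,\psi,h)=\inf\{B(\pi',\psi+h\varphi):\ \pi'=(t',N')\text{ follows }\pi,\ \varphi\in R(t')\}.$$
The function $B$ is convex in $\psi$. Passing to a following position cannot increase $B$ or decrease $A$.

We construct positions $\pi_n=(t_n,N_n)$, each following the previous one, and continuous functions $\psi_n$ with $0\le\psi_n\le1-2^{-n}$, such that
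$$A(\pi_n,\psi_n,2^{-n})>B(\pi_n,\psi_n)+2^{-n-1}.\tag{5}$$
Start with $\pi_0=(o,0)$ and $\psi_0=0$. Then (5) holds by the assumption on the unit sphere of $X_2$. Along the way we choose subgradients $y_n$ and real numbers $\lambda_n$, starting from $\lambda_{-1}=0$. Given $\pi_n$ and $\psi_n$, we proceed in three steps.

*Step 1: choosing a subgradient.* Choose an integer $k>N_n$ not used by $t_n$. Let $t'$ be an immediate successor of $t_n$ whose last integer exceeds $k$. Then $(t',k)$ follows $\pi_n$, and the characteristic function of $(|t_n|,\omega_1)$ belongs to $R(t')$. By (5), there is $u_n\in F(t',k)$ such that the point
$$x_n=\psi_n^{u_n}+2^{-n}1_{(t_n,u_n]}$$
satisfies
$$g(x_n)>B(\pi_n,\psi_n)+2^{-n-1}.\tag{6}$$
Take $y_n\in\partial g(x_n)$. Since $g(\psi_n^{u_n})\le B(\pi_n,\psi_n)$, the subgradient inequality gives
$$\langle1_{(t_n,u_n]},y_n\rangle>\tfrac12.\tag{7}$$
Choose an immediate successor $s_n$ of $u_n$, with last integer greater than $k$, that satisfies (4) for $y=y_n$, $u=u_n$ and $\varepsilon=2^{-n}$.

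*Step 2: choosing a label.* The integer $k$ is still unused. Extend $s_n$ to a node $r$ by appending $(k,C)$, where $C$ is either $\varnothing$ or the interval $(|t_n|,|u_n|]$.

On $(t_n,u_n]$, the function $a_r$ is determined by this last entry, since all the other integers added after $t_n$ exceed $k$. On $[o,t_n]$, it is the same for both choices of $C$. So the two possible functions $a_r1_{[o,u_n]}$ differ by $1_{(t_n,u_n]}$. By (7), we can choose $C$ so that the number $\lambda_n=\langle a_r1_{[o,u_n]},y_n\rangle$ satisfies
$$|\lambda_n-\lambda_{n-1}|\ge\tfrac14.\tag{8}$$

Take $N\ge k$ so large that at least $n$ positive integers not exceeding $N$ are unused by $r$. Put $\pi=(r,N)$. This position follows $\pi_n$. For $t\in F(\pi)$, all integers added after $r$ exceed $k$, so $a_t=a_r$ on $[o,u_n]$. Hence (4) gives
$$|\langle e_t,y_n\rangle-\lambda_n|\le\tfrac1{10}\qquad(t\in F(\pi)).\tag{9}$$

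*Step 3: halving.* Put $A=A(\pi,\psi_n,2^{-n})$ and $B=B(\pi,\psi_n)$. By (5), the number $\delta=A-B-2^{-n-1}$ is positive. Choose $\pi_{n+1}$ following $\pi$, and $\varphi\in R(t_{n+1})$, such that
$$B(\pi_{n+1},\psi_n+2^{-n}\varphi)<A+\delta.$$
Set $\psi_{n+1}=\psi_n+2^{-n-1}\varphi$. By convexity,
$$B(\pi_{n+1},\psi_{n+1})<\tfrac12(B+A+\delta)=A-2^{-n-2}.$$
On the other hand, the identity
$$\psi_{n+1}+2^{-n-1}\varphi'=\psi_n+2^{-n}\cdot\tfrac12(\varphi+\varphi')$$
shows that $A(\pi_{n+1},\psi_{n+1},2^{-n-1})\ge A$. Thus (5) holds for $n+1$, and the construction is complete.

Let $t$ be the union of the $t_n$. The choice of $N$ in Step 2 leaves infinitely many integers unused, so $t\in T$. Moreover, $t\in F(\pi_n)$ for every $n$, and so (9) holds for this $t$ at every stage. Let $\psi$ be the uniform limit of the $\psi_n$, and put $x=\psi^t$. Then $\|x\|=x(t)=1$.

Since $0\le\psi-\psi_n\le2^{-n}$, (6) gives
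$$g(x)\le B(\pi_n,\psi_n)+L2^{-n}\le g(x_n)+L2^{-n}.$$
The difference $x-x_n$ is the sum of a function of norm at most $2^{-n}$ and a function of norm at most one supported in $T_{s_n}$. By (4), $|\langle x-x_n,y_n\rangle|\le(L+1)2^{-n}$. Combining these two estimates with $y_n\in\partial g(x_n)$, we get
$$y_n\in\partial_{(2L+1)2^{-n}}\,g(x).$$
Every weak\* cluster point of the bounded sequence $(y_n)$ therefore lies in $\partial g(x)$. If $g$ were Gâteaux differentiable at $x$, the sequence would converge weak\*. But (8) and (9) give $|\langle e_t,y_n-y_{n-1}\rangle|\ge1/20$ for all $n\ge1$. □

**Theorem 3.9.** *There is an Asplund space $X$, with an equivalent norm that is strictly convex and Gâteaux smooth, for which the following hold.*

(a) *Each of $\langle\Gamma(X),\tau\rangle$ and $\mathscr N(X)$ has a dense open subset whose members all fail to be Gâteaux differentiable at some nonzero point of continuity. In particular, the Gâteaux smooth convex functions and the Gâteaux smooth norms are nowhere dense.*

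(b) *For each $M\ge1$ there is an equivalent norm $\nu_M$ such that no norm $g$ with $\nu_M\le g\le M\nu_M$ is Gâteaux smooth.*

(c) *The $\ell_2$-sum of the spaces $(X,\nu_M)$, $M=1,2,\dots$, has no equivalent Gâteaux smooth norm, although each summand has one.*

*Proof.* Let $X$ be the space of Lemma 3.7.

(a) Let $t$ be a node of length one with label $\{0\}$. Then $a_t=1_{\{o\}}$, so $x_0=e_t-1_{\{o\}}$ is a unit vector with $Qx_0=0$.

Let $O\subset\mathscr K$ be nonempty and open. Take a Lipschitz $f\in O$, and a continuous affine minorant $a$ of $f$ with $a(x_0)=f(x_0)$. If $\mathscr K=\Gamma(X)$, put $f_1=\max\{f,a+\varepsilon\}$. If $\mathscr K=\mathscr N(X)$, then $a$ is linear, and we put $f_1=\max\{f,(1+\varepsilon)|a|\}$. For small $\varepsilon>0$, the Lipschitz function $f_2=f_1+\varepsilon p$ lies in $O$. In both cases, $f_1$ agrees with a continuous affine function $\ell$ on $x_0+2rU$ for some $r\in(0,\frac12)$.

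By Lemma 2.1, every $h$ in some neighborhood of $f_2$ satisfies $|h-f_2|\le\varepsilon r/80$ on this ball. For such an $h$, put
$$g(v)=\frac2{\varepsilon r}\,(h-\ell)(x_0+rv).$$
Since $p(x_0+rv)=rp(v)$, we have $|g-2p|\le1/40$ on $2U$. If $x\in U$, $y\in\partial g(x)$ and $\|v\|=1$, then
$$\langle v,y\rangle\le g(x+v)-g(x)\le2p(v)+\tfrac1{20}.$$
Also $g\ge g(0)+1$ on the unit sphere of $X_2$. By Lemma 3.8, $h$ fails to be Gâteaux differentiable at some point of $x_0+rU$, where it is continuous. Thus $O$ contains a nonempty open set of such functions.

(b) Put $\nu_M=p+(20M)^{-1}\|\cdot\|$. A norm $g$ with $\nu_M\le g\le M\nu_M$ dominates all of its subgradients, so it satisfies (3). It is also at least $1$ on the unit sphere of $X_2$. Apply Lemma 3.8.

(c) After scaling, an equivalent norm on the sum lies between the given norm and $M$ times that norm, for some integer $M$. By (b), its restriction to the $M$th summand is not smooth. □

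Theorem 3.9 shows that local uniform rotundity cannot be weakened to strict convexity in Theorem 3.4, even for Asplund spaces. By (A), it also has a conjugate form. For this space $X$, every $h$ in a dense open subset of $\Gamma^*(X^*)$ has a perturbation $h-\langle x,\cdot\rangle$, with $x\in X$, that attains its minimum on a whole segment.
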